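# Inefficiency of Self-Consistent Estimation of Tau Estimands under Interval Censoring, and an Efficient Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trials with long-term survivors can be summarized by pairwise comparisons, such as the susceptible tau process, the Mann–Whitney probability and the win ratio. With right-censored data, one substitutes the self-consistent survival estimator and applies the bootstrap. We show that this program fails when events are detected only at visits. Under mixed-case interval censoring with separated visits, with or without a cure fraction, the plug-in estimator at the end of follow-up is root-$n$ normal. However, it is not asymptotically linear, its variance strictly exceeds the information bound, and the nonparametric bootstrap is inconsistent. The excess variance comes from the area enclosed by the two estimation errors, and we give a formula for it. For two equal-sized current status samples from the same population, the variance is inflated by a universal factor of at least $1.26$. Averaging over pairs of subsamples restores efficiency and yields valid confidence intervals without density estimation.

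**Keywords:** Bootstrap, Cure mixture model, Interval censoring, Kendall's tau, Nonparametric efficiency, Self-consistency, Turnbull estimator, Win ratio

## 1 Introduction

Some cancer therapies produce durable responses in a subset of patients. The survival curves then level off and may cross, so that a hazard ratio no longer describes the treatment effect. Estimands that compare the order of event times in the two arms remain interpretable. Their theory has mainly been developed for right-censored data [3, 4]. Yet progression and recurrence are detected at examinations, and their times are known only to lie between two visits.

Tai, Wang and Wells [1] adapted their tau process [2] to the susceptible subgroups of a cure mixture model. For right-censored data, they showed that the self-consistent estimator of the susceptible survival function is asymptotically linear and efficient. They proved asymptotic normality of the estimated tau process and based inference on the bootstrap. They proposed self-consistency as the route to interval-censored data.

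Existing theory suggests that this route should succeed. Turnbull's nonparametric maximum likelihood estimator (NPMLE) [5] converges pointwise only at rate $n^{1/3}$ with one visit or two separated visits [6, 9]; see [10] for a recent account. Nevertheless, it estimates smooth linear functionals efficiently [6, 7, 8], and the bootstrap works for several smooth functionals of current status data [11]. For the closely related Grenander estimator, plug-in efficiency extends to nonlinear integral functionals [12].

We show that pairwise estimands behave differently. They are bilinear in the two distributions, and their second-order term is the signed area enclosed by the two error curves. Each error has size $n^{-1/3}$ and decorrelates over a distance $n^{-1/3}$. The area therefore consists of about $n^{1/3}$ nearly independent pieces of size $n^{-2/3}$, and it is as large as the efficient linear term. To prove this, the errors in approximating the pieces must sum to $o_P(n^{-1/2})$, although the NPMLE has no explicit formula when there are several visits. We know of no earlier limit theorem for these plug-in estimators with continuously distributed visit times.

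Several of our tools have precedents. A second-order term that inflates the variance and invalidates the bootstrap is known for kernel estimators with small bandwidths [13]. Here it arises for maximum likelihood, where there is no bandwidth to adjust. Bootstrap failure for cube-root estimators at a fixed point is also known [14]. Approximating global errors of monotone estimators by a stationary process follows [15], and averaging such estimators over subsamples follows [16]. The main new tool is a stability lemma for convex minorants that controls the product of two approximation errors.

Section 2 describes the model and the one-sample results that we need. Section 3 gives the two-sample limit law, the failure of the bootstrap and an efficient estimator. Section 4 quantifies the loss of efficiency. All proofs are in the Supplementary Material.

## 2 The Susceptible Survival Function under Interval Censoring

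Let the event time $T$ take values in $(0,1]\cup\{\infty\}$, where time is scaled so that the known cure threshold is $1$. Let $F$ be its distribution function, $\eta=\Pr(T=\infty)$ the cure fraction and $p=F(1)=1-\eta$. The susceptible distribution and survival functions are $F_a=F/p$ and $S_a=1-F_a$. Time $1$ may instead be a landmark that defines long-term survival, in which case later events are recoded as $\infty$.

### 2.1 Self-Consistent Estimation from Visit Data: A Review

In the mixed-case model [17], a subject is examined at times $0<U_1<\dots<U_K\le1$. The number $K\ge1$ is random and bounded, and the schedule is independent of $T$. Put $U_0=0$ and $U_{K+1}=\infty$. We observe the pair $(L,R)=(U_k,U_{k+1})$ for which $L<T\le R$. Write
$$
\Delta\phi(l,r)=\phi(r)-\phi(l),\qquad H(B)=E\sum_{k=0}^K 1\{(U_k,U_{k+1})\in B\}.
$$
With $F(\infty)=1$, the law $P$ of $(L,R)$ has density $\Delta F$ with respect to $H$.

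Let $\mathbb P_n$ be the empirical law of $n$ independent observations. The NPMLE $\hat F$ maximizes $\mathbb P_n\log\Delta G$ over distribution functions $G$ on $(0,1]\cup\{\infty\}$. We place its mass at observed right endpoints. It satisfies
$$
d_n(x):=\mathbb P_n\frac{1\{L<x\le R\}}{\Delta\hat F}\le1\quad\text{for all }x,\qquad\text{with equality at the atoms of }\hat F. \tag{1}
$$
The equalities are Turnbull's self-consistency equations. The resulting estimators are $\hat\eta=1-\hat F(1)$ and $\hat S_a=1-\hat F/\hat F(1)$, as in [1].

### 2.2 The Estimator under Sufficient Follow-Up

We assume the following.

**(A1)** $0<\eta<1$, and $F$ has a positive Lipschitz density $f$ on $[0,1]$.

**(A2)** $\Pr(U_K=1)>0$. Apart from atoms at the pairs $(0,1)$ and $(1,\infty)$, the measure $H$ has Lipschitz densities $g^0(x),g^1(x),g^\infty(x)$ on the pairs $(0,x),(x,1),(x,\infty)$, and a density $g(x,y)$ on $0<x<y<1$. Extended symmetrically, $g$ vanishes for $|x-y|<\delta_0$, where $\delta_0>0$. The functions $g(x,\cdot)$ have uniformly bounded variation, and $x\mapsto g(x,\cdot)$ is Lipschitz into $L^1$.

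**(A3)** The visit intensity $g^0(x)+\int_0^xg(y,x)\,dy$ is positive on $[0,1]$. Either $g^1(1)>0$, and we set $\iota=1$, or $g^1$ vanishes near $1$, and we set $\iota=0$.

For example, let the first visit have a positive Lipschitz density on $[0,1]$. Let the later gaps be independent and at least $\delta_0$, with a common density of bounded variation. Then (A2) and (A3) hold if the first visit after the cure threshold is recorded as a visit at $1$.

We also allow the *model without cure*, in which $\eta=0$ is known. A visit at time $1$ is then uninformative, so we add one for every subject and delete the pair $(1,\infty)$ from $H$. This covers classical current status data.

A *direction* is a bounded function $\phi$ on $[0,1]\cup\{\infty\}$ that vanishes at $0$ and $\infty$, and also at $1$ in the model without cure. For Lipschitz $\phi$, the submodel $F+t\phi$ has score $\Delta\phi/\Delta F$. Define
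$$
\mathcal I(\phi_1,\phi_2)=\int\frac{\Delta\phi_1\,\Delta\phi_2}{\Delta F}\,dH,\qquad
\sigma^2(D)=\sup_{\phi\text{ Lipschitz}}\frac{D(\phi)^2}{\mathcal I(\phi,\phi)} .
$$
Thus $\sigma^2(D)$ is the information bound for a parameter with derivative $D$. The local information is
$$
w(x)=\frac{g^0(x)}{F(x)}+\frac{g^1(x)}{p-F(x)}+\frac{g^\infty(x)}{1-F(x)}+\int_0^1\frac{g(x,y)}{|F(y)-F(x)|}\,dy .
$$
Let $W$ be a two-sided standard Brownian motion, and let $\mathbb Z=\arg\min_x\{W(x)+x^2\}$ be Chernoff's variable.

**Theorem 1.** *Under (A1)–(A3), the following hold for some constant $C$.*

(i) $\sup|\hat F-F|=O_P(n^{-1/3}\log^Cn)$.

(ii) *Let $D(\phi)=\int_0^1a\phi\,dx+a_1\phi(1)$, where $a$ has bounded variation. There is a bounded function $\chi$ in the closure of the scores, with mean $0$ and variance $\sigma^2(D)$, such that*
$$
D(\hat F-F)=\mathbb P_n\chi+O_P(n^{-2/3}\log^Cn).
$$

(iii) *For $0<t<1$, $\;n^{1/3}\{\hat F(t)-F(t)\}\to_d\{4f(t)/w(t)\}^{1/3}\,\mathbb Z$.*

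In particular, the cure fraction and the mean susceptible lifetime are estimated efficiently. Results of this kind are classical for one or two visits [6–9]. We include a proof because the two-sample theory needs its intermediate estimates.

## 3 Two-sample Comparison

Consider independent groups $\ell=0,1$ of sizes $n_\ell$, with $n=n_0+n_1$ and $n_\ell/n\to\pi_\ell\in(0,1)$. Throughout, both groups satisfy the conditions of Section 2.2 with the same $\iota$. Their event and visit distributions may otherwise differ.

### 3.1 The Tau Process and Related Estimands

Define the bilinear form
$$
\Lambda_t(G_0,G_1)=\iint_{(0,t]^2}\operatorname{sign}(y-x)\,dG_0(x)\,dG_1(y),\qquad\Lambda=\Lambda_1 .
$$
The tau process [2] and the susceptible tau process [1] can be written as
$$
\tau(t)=F_0(t)-F_1(t)+\Lambda_t(F_0,F_1),\qquad
\tau_a(t)=F_{a,0}(t)-F_{a,1}(t)+\frac{\Lambda_t(F_0,F_1)}{p_0p_1}.
$$
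We treat every estimand of the form
$$
\theta=\Psi\{\Lambda(F_0,F_1),p_0,p_1\},
$$
where $\Psi$ is twice continuously differentiable and its partial derivative $\Psi_\Lambda$ is nonzero at the truth. Examples are $\tau_a(1)$, the net benefit $\tau(1)$, the Mann–Whitney probability $\{1+\tau(1)\}/2$ and the win ratio $\{1-\eta_0\eta_1+\tau(1)\}/\{1-\eta_0\eta_1-\tau(1)\}$.

The derivative of $\theta$ with respect to $F_\ell$ is
$$
D_\ell(\phi)=(-1)^\ell\,\Psi_\Lambda\Big\{2\int_0^1\phi f_{1-\ell}\,dx-p_{1-\ell}\,\phi(1)\Big\}+\Psi_{p_\ell}\,\phi(1).
$$
The information bound for $\theta$ is therefore $\sigma^2=\sigma_0^2(D_0)/\pi_0+\sigma_1^2(D_1)/\pi_1$.

### 3.2 The Plug-in Estimator

Let $\hat\theta$ and $\hat\tau_a(t)$ be obtained by substituting $\hat F_0$ and $\hat F_1$. Let $\psi$ be the greatest convex minorant of $W(x)+x^2$. The process $Z(x)=\psi'(x)-2x$ is stationary and centered. Denote its covariance function by $\rho$, and put
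$$
h_\ell(x)=\Big\{\frac4{\pi_\ell\, w_\ell(x)f_\ell(x)^2}\Big\}^{1/3},\qquad
\omega^2=\frac{\Psi_\Lambda^2}4\int_0^1f_0^2f_1^2\,h_0h_1\int_{\mathbb R}\rho'\Big(\frac s{h_0}\Big)\rho'\Big(\frac s{h_1}\Big)\,ds\,dx, \tag{2}
$$
where $f_\ell$ and $h_\ell$ are evaluated at $x$.

**Theorem 2.** (i) *We have $0<\omega^2<\infty$ and*
$$
\sqrt n(\hat\theta-\theta)\to_dN(0,\sigma^2+\omega^2).
$$
*The estimator $\hat\theta$ is neither efficient nor asymptotically linear.*

(ii) *For $0<t<1$, with independent copies $\mathbb Z_0,\mathbb Z_1$ of $\mathbb Z$,*
$$
n^{1/3}\{\hat\tau_a(t)-\tau_a(t)\}\to_d\frac{S_{a,1}(t)f_0(t)h_0(t)}{p_0}\,\mathbb Z_0-\frac{S_{a,0}(t)f_1(t)h_1(t)}{p_1}\,\mathbb Z_1 .
$$

The inefficiency occurs at every distribution satisfying our conditions, however smooth. The usual argument for the bootstrap relies on asymptotic linearity, and its conclusion fails as well.

**Theorem 3.** *Let $\hat\theta^*$ be computed after resampling subjects with replacement within each group. The conditional law of $\sqrt n(\hat\theta^*-\hat\theta)$ given the data does not converge weakly in probability to any nonrandom law.*

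### 3.3 Efficient Estimation and Confidence Intervals

Split group $\ell$ into $N$ folds of size $\lfloor n_\ell/N\rfloor$, independently of the data. Let $\hat\theta_{ik}$ be the plug-in estimator from fold $i$ of group $0$ and fold $k$ of group $1$. This $N\times N$ table requires $2N$ Turnbull fits. Let $\hat\theta_{i\cdot}$, $\hat\theta_{\cdot k}$ and $\bar\theta$ be its row, column and grand means, and put
$$
\hat\sigma^2=\frac n{N(N-1)}\Big\{\sum_i(\hat\theta_{i\cdot}-\bar\theta)^2+\sum_k(\hat\theta_{\cdot k}-\bar\theta)^2\Big\},
$$
$$
\hat\omega^2=\frac n{N(N-1)^2}\sum_{i,k}(\hat\theta_{ik}-\hat\theta_{i\cdot}-\hat\theta_{\cdot k}+\bar\theta)^2 .
$$
The efficient linear terms are the main effects of the table. The area term is its interaction, which averaging removes.

**Theorem 4.** *Let $N\to\infty$ with $N\le\log n$. Then $\bar\theta$ is asymptotically linear with the efficient influence functions, and*
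$$
\sqrt n(\bar\theta-\theta)\to_dN(0,\sigma^2),\qquad\hat\sigma^2\to_P\sigma^2,\qquad\hat\omega^2\to_P\omega^2 .
$$

Hence $\bar\theta\pm z_{\alpha/2}\hat\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$ and the efficient length. The longer interval $\hat\theta\pm z_{\alpha/2}\{(\hat\sigma^2+\hat\omega^2)/n\}^{1/2}$ is also asymptotically valid.

## 4 Size of the Efficiency Loss

Suppose that each subject is examined at one random time, with a positive Lipschitz density on $[0,1]$, and again at the end of follow-up. In the model without cure, this is the current status design.

**Corollary 5.** *In this design, suppose that the groups have the same event and visit distributions and that $\pi_0=\pi_1$. For $\theta=\tau_a(1)$,*
$$
\frac{\sigma^2+\omega^2}{\sigma^2}=1+\frac18\int_{\mathbb R}\rho'(s)^2\,ds\ \ge\ 1+\frac{128}9(\operatorname{Var}\mathbb Z)^3 .
$$

The ratio does not depend on the event distribution, the cure fraction or the visit density. With the value $\operatorname{Var}\mathbb Z=0.26355\ldots$ computed in [19], it exceeds $1.26$. Asymptotically, the NPMLE thus needs at least $26\%$ more patients than $\bar\theta$ for the same precision. A nominal two-sided $5\%$ test that standardizes $\hat\theta$ by the information bound has asymptotic size above $8\%$.

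## 5 Concluding Remarks

Under interval censoring, the self-consistent NPMLE remains efficient for the cure fraction, but it is inefficient for pairwise comparisons of the two arms. For those comparisons, neither the information bound nor the ordinary bootstrap describes its sampling distribution. The table of fold estimates supplies both an efficient estimator and its standard error.

Our results are asymptotic, and we have not studied the choice of $N$ in finite samples. They require a known horizon that some subjects reach, a positive density up to that horizon, and separated visits. They do not cover an unknown cure threshold or arbitrarily close visits.

# Supplementary Material

Section S1 analyzes the self-consistency equation, and Section S2 studies the limit process. Section S3 couples the two. Section S4 derives the expansion of the area term, and Section S5 completes the proofs.

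Put
$$
u=n^{-1/3},\qquad\lambda=n^{1/100},\qquad b=\lambda u,\qquad e=\hat F-F,\qquad\|\phi\|^2=\int_0^1\phi^2\,dx+\phi(1)^2 .
$$
We write $A\lesssim B$ if $A\le CB$. We write $A\lessapprox B$, or $A=\tilde O(B)$, if $|A|\le C(\log n)^CB$. "With high probability" (whp) means with probability $1-O(\log^{-3}n)$. By Markov's inequality, $E|A|\lessapprox B$ implies $A\lessapprox B$ whp. Derivatives of convex functions are right derivatives.

## S1 The Self-Consistency Equation: Theorem 1(i) and (ii)

To cover the bootstrap, in this section $\mathbb P_n$ may give weight $M_i/n$ to observation $i$. The $M_i$ are deterministic integers in $[0,\log n]$ with sum $n$. Splitting the sample by the value of $M_i$ and using Jensen's inequality shows that weighting increases $E\sup|(\mathbb P_n-P)m|$ by a factor of at most $\log^2n$.

We use two results from [20]. By Theorem 2.7.5, uniformly bounded monotone functions have bracketing entropy $\log N_{[\,]}(\epsilon)\lesssim1/\epsilon$ in $L^2$ of any probability measure. By Lemma 3.4.2, a class with $|m|\le B$ and $Pm^2\le\delta^2$ satisfies
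$$
E\sup|(\mathbb P_n-P)m|\lessapprox\frac{\mathcal J}{\sqrt n}+\frac{B\mathcal J^2}{n\delta^2},\qquad\mathcal J=\int_0^\delta\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon. \tag{S1}
$$

**Step 1: an $L^2$ rate.** For a direction $\phi$, telescoping along the visits gives $\int\Delta\phi\,dH=0$ and $\phi(U_k)=\sum_{j<k}\Delta\phi(U_j,U_{j+1})$. By (A2), (A3) and the Cauchy–Schwarz inequality,
$$
\|\phi\|^2\lesssim\int(\Delta\phi)^2dH\le\mathcal I(\phi,\phi). \tag{S2}
$$

Consider the densities $\bar p_G=(\Delta G+\Delta F)/2$. Their square roots are monotone on each one-dimensional part of $H$. On the two-dimensional part they are Lipschitz in $\Delta G$, because the visits are separated. Their Hellinger bracketing entropy is therefore $\lesssim1/\epsilon$.

Theorem 3.4.4 of [20] concerns the functions $\log\{(\bar p_G+\Delta F)/(2\Delta F)\}$. It bounds their means by a negative multiple of the squared Hellinger distance between $\bar p_G$ and $\Delta F$. It also gives (S1), with $B=1$ and Hellinger brackets, for those at distance at most $\delta$. By concavity, the $\mathbb P_n$-mean of this function is nonnegative at $G=\hat F$. Markov's inequality on dyadic shells then shows that, for $t\ge1$, the distance exceeds $tu$ with probability $\lessapprox t^{-3/2}$. By (S2), $\|e\|\lessapprox u$ whp.

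Monotonicity of $G$ and the Lipschitz property of $F$ give $\|G-F\|_\infty\lesssim\|G-F\|^{2/3}$. Thus $e$ is uniformly small whp.

**Step 2: a nonsingular form of (1).** Put $q_G=G\{G(1)-G\}^\iota$, $q=q_F$ and $v=qw$. By (A2) and (A3), $v$ extends to a positive Lipschitz function on $[0,1]$. Define
$$
\Gamma_n(x)=q_{\hat F}(x)\{1-d_n(x+)\},\qquad0\le x<1 .
$$
By (1),
$$
\Gamma_n\ge0,\qquad\Gamma_n(0)=0,\qquad\Gamma_n(x-)=0\text{ at each atom }x\in(0,1]\text{ of }\hat F. \tag{S3}
$$

Let $s$ be bounded on $(0,1)$ and zero at $0,1,\infty$. Put $m_{G,s}=\Delta(sq_G)/\Delta G$. Since $q_{\hat F}$ jumps only where $d_n=1$, the product rule gives
$$
\int s\,d\Gamma_n=\mathbb P_nm_{\hat F,s}.
$$
The denominator of $m_{G,s}$ cancels on pairs $(0,r)$, and on pairs $(l,1)$ if $\iota=1$. On all other pairs it is bounded below, $H$-almost everywhere, for $G$ uniformly close to $F$. Hence the coefficients of $s(l)$ and $s(r)$ in $m_{G,s}$ are bounded Lipschitz functions of $(G(l),G(r),G(1))$.

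Since $\int\Delta(sq_{\hat F})\,dH=0$, we have $Pm_{\hat F,s}=-\int m_{\hat F,s}\Delta e\,dH$. Direct calculation gives
$$
\int m_{F,s}\Delta e\,dH=\mathcal I(sq,e)=\int_0^1sv(e-c_n)\,dx,
$$
where
$$
c_n=\frac qv\Big\{\mathcal Ke+\frac{e(1)g^1}{p-F}\Big\},\qquad\mathcal Ke(x)=\int_0^1\frac{g(x,y)e(y)}{|F(y)-F(x)|}\,dy .
$$
Here $\|c_n\|_\infty\lesssim\|e\|$, and $c_n$ has Lipschitz constant $\lesssim\|e\|_\infty$. We obtain
$$
\int s\,d\Gamma_n=\mathbb P_nm_{F,s}-\int sv(e-c_n)\,dx+O\Big(\int|s|(e^2+\|e\|^2)\,dx\Big)+E_n(s), \tag{S4}
$$
with $E_n(s)=(\mathbb P_n-P)(m_{\hat F,s}-m_{F,s})$. We identify intervals $I\subset(0,1)$ with their indicators.

**Step 3: the uniform rate.** Let $u\le\beta\lessapprox u$. The class of functions $m_{G,I}-m_{F,I}$ with $\|G-F\|\le\beta$ has $L^2$ radius $\lesssim\beta$ and entropy $\lesssim1/\epsilon$. Thus $\mathcal J\lesssim\sqrt\beta$, and (S1) gives $\sup_I|E_n(I)|\lessapprox u^2$ whp.

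Bernstein's inequality on a grid of mesh $1/n$ gives $\mathbb P_nm_{F,I}\lessapprox(|I|/n)^{1/2}+1/n$ for all $I$, whp. Hence
$$
\int_Id\Gamma_n=-\int_Ive\,dx+O\Big(\int_Ie^2dx\Big)+\tilde O\big\{u|I|+(|I|/n)^{1/2}+u^2\big\}. \tag{S5}
$$

If $z=\sup e>0$, the supremum is attained at an atom $x$. Take $I=[x,x+z/(2\max f)]$. If $I$ reaches $1$, then $z\le2e(1)\lessapprox u$. Otherwise $z/2\le e\le z$ on $I$, and $\int_Id\Gamma_n\ge0$ by (S3). Then (S5) gives $z^2\lessapprox uz+(z/n)^{1/2}+u^2$, so $z\lessapprox u$.

If $-z=\inf e<0$, then $-z$ equals either $e(1)$ or $e(x-)$ at an atom $x$. In the second case, use $I=(x-z/(2\max f),x)\subset(0,1)$. On this interval $-z\le e\le-z/2$ and $\int_Id\Gamma_n\le0$, so again $z\lessapprox u$. This proves Theorem 1(i).

It follows that every subinterval of $(0,1)$ without an atom has length $\lessapprox u$. Then (S3) and (S5) give $\|\Gamma_n\|_\infty\lessapprox u^2$ whp.

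We also need a sharper bound for short intervals. Restrict the preceding class to $|I|\lesssim b$ and $\|G-F\|_\infty\le\beta$. Each function is now supported on an event of probability $\lesssim b$. Bracket $G$ under the law conditioned on each of $O(1/b)$ such events. This gives entropy $\lesssim\sqrt b/\epsilon+\log(n/\epsilon)$. Applying (S1) with $\delta\asymp\beta\sqrt b$, $B\asymp\beta$ and $\mathcal J\lessapprox\sqrt{\beta b}$ yields
$$
\sup_{|I|\lesssim b}|E_n(I)|\lessapprox b/\sqrt n\quad\text{whp}. \tag{S6}
$$

**Step 4: linear functionals.** By (S4) and Step 3, whp
$$
\mathcal I(\phi,e)=\mathbb P_n(\Delta\phi/\Delta F)+\tilde O(u^2) \tag{S7}
$$
uniformly over $\phi=1_Iq$. Taking signed mixtures of intervals extends this to $\phi=sq$ for $s$ of bounded variation.

Let $F^\circ$ equal $F$ on $[0,1]$ and $0$ at $\infty$. Then (S7) also holds for $\phi=F^\circ$. To see this, put $m_G=1-1\{r=\infty\}/\{1-G(l)\}$. We have $m_F=\Delta F^\circ/\Delta F$, and $\mathbb P_nm_{\hat F}=0$ by (1) at $\infty$. Moreover $Pm_{\hat F}=-\mathcal I(F^\circ,e)+\tilde O(u^2)$, and the empirical remainder is $\tilde O(u^2)$ as in Step 3.

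For $\phi=sq+\mu F^\circ$, the identity $\mathcal I(\phi,\cdot)=D$ holds if
$$
vs-\mathcal K(qs)+\frac{\mu g^\infty}{1-F}=a,\qquad\frac{\mu\Pr(U_K=1)}\eta-\int_0^1\frac{sqg^1}{p-F}\,dx=a_1 .
$$
Regard the left sides as an operator on pairs $(s,\mu)$, with $s$ a bounded Borel function. It is an invertible operator plus a compact one, since $\mathcal K$ maps bounded sets to uniformly Lipschitz sets. If it annihilates $(s,\mu)$, then $\mathcal I(\phi,\phi)=0$. By (S2), $\mu=0$ and $s=0$ almost everywhere, and the first equation then gives $s=0$ everywhere.

The Fredholm alternative provides a solution, and the first equation shows that $s$ has bounded variation. In the model without cure, omit $F^\circ$, $\mu$ and the second equation.

Take $\chi=\Delta\phi/\Delta F$. Approximating $s$ in $L^2$ by smooth functions supported in $(0,1)$ shows that $\chi$ lies in the closure of the scores. Hence $P\chi^2=\mathcal I(\phi,\phi)=\sigma^2(D)$, and (S7) proves Theorem 1(ii). Its remainder bound holds whp. ∎

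## S2 The Limit Process

Put $Y(x)=W(x)+x^2$ and $\Gamma=Y-\psi\ge0$. We use the following facts from [18]. The function $\psi$ is piecewise linear, with finitely many knots in bounded intervals. The variable $Z(0)$ has the law of $2\mathbb Z$, which is symmetric with tails $O(e^{-cz^3})$.

A shift of the origin changes the parabola by an affine function. Therefore $Z$, $\Gamma$ and the increments of $W$ are jointly stationary. Since $Z(0)-2\le Z\le Z(1)+2$ on $[0,1]$, the tail bound extends to $\sup_{[0,1]}|Z|$. Finally, $\Gamma$ vanishes at knots, and
$$
\Gamma(y)-\Gamma(x)=W(y)-W(x)-\int_x^yZ(s)\,ds. \tag{S8}
$$

**Lemma S1.** (a) *$Z(0)$ is within $Ce^{-ct}$ in $L^2$ of a function of the increments of $W$ on $[-t,t]$, and $E\Gamma(0)^2<\infty$.*

(b) *$\rho$ and $\rho'$ decay exponentially, $\rho\ge0$ and $\int\rho=1$.*

(c) *Let $\tilde e_\ell(x)=\frac12f_\ell h_\ell Z_\ell(x/h_\ell)$, with independent copies $Z_\ell$ of $Z$ and constants $f_\ell\asymp1$ and $h_0\asymp h_1$. For an interval $I$ and a bounded deterministic function $\phi$,*
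$$
\operatorname{Var}\int_I\tilde e_0\,d\tilde e_1=|I|\,\frac{f_0^2f_1^2h_0h_1}{16}\int\rho'(s/h_0)\rho'(s/h_1)\,ds+O(h_0^4), \tag{S9}
$$
$$
\operatorname{Var}\int_I\phi\,d\tilde e_1\lesssim(|I|+h_1)\int_I\phi^2dx. \tag{S10}
$$
*The integral on the right of (S9) is strictly positive.*

*Proof.* (a) Between knots, $Z$ has slope $-2$. If $|Z|<t/4$ on $[-t,t]$, there are therefore knots on both sides of $0$ in this interval. In that case $Z(0)$ equals the slope computed from $Y$ restricted to $[-t,t]$. The exceptional probability is $O(e^{-ct})$, and truncating the restricted slope at $\pm t$ proves the first claim. The distance from $0$ to the nearest knot has exponential tails, so (S8) gives the second.

(b) Part (a) gives the decay of $\rho$. By (S8), $\int_0^tZ-W(t)$ is bounded in $L^2$, so $\int\rho=1$.

The stationary random measure $d\psi'$ has intensity $2$ and finite second moments on bounded sets. Its reduced second moment measure $\nu\ge0$ therefore has uniformly bounded mass on unit intervals. The covariance measure of $dZ$ is $-\rho''=\nu-4\,ds$. In particular $\rho''\le4$, which gives
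$$
|\rho'(x)|\le\frac2t\sup_{|y-x|\le t}|\rho(y)|+2t\qquad(0<t\le1).
$$
Choosing $t$ exponentially small in $|x|$ proves the decay of $\rho'$.

Almost surely, $\psi'(x)=\inf_{z>x}\sup_{y\le x}\{Y(z)-Y(y)\}/(z-y)$. When $y,z$ are restricted to finite sets, this is an increasing function of finitely many independent increments. Harris's inequality and passage to the limit give $\rho\ge0$.

(c) Let $C_1$ be the covariance measure of $d\tilde e_1$, which is minus the second derivative of $\frac14f_1^2h_1^2\rho(s/h_1)$. Its total variation on $[-t,t]$ is $\lesssim t+h_1$. The Cauchy–Schwarz inequality then gives (S10). The variance in (S9) equals
$$
\tfrac14f_0^2h_0^2\int(|I|-|s|)_+\,\rho(s/h_0)\,C_1(ds).
$$
Replacing $(|I|-|s|)_+$ by $|I|$ costs $O(h_0^4)$, and integration by parts gives (S9).

By Plancherel's identity, the integral in (S9) is a positive multiple of $\int y^2\hat\rho(h_0y)\hat\rho(h_1y)\,dy$. The Fourier transform $\hat\rho$ is continuous and nonnegative, with $\hat\rho(0)=1$. So this integral is positive. ∎

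The next lemma is the key estimate. A uniform error $\varepsilon$ in a convex function causes an average error of about $\varepsilon$ in its slope, which is too large for our purpose. We split this error into a part with small variation and a part with average size about $\varepsilon^{9/8}$.

**Lemma S2.** *Let $n^{-1/2}\le\varepsilon\le n^{-1/50}$, let $I$ be an interval with $|I|\ge1$, and put $\mathcal N=\{x:\Gamma(x)\le2\varepsilon\}$. Let $\hat\psi$ be a random piecewise linear convex function. Suppose that on an event $\Omega$ the following hold within distance $3\log n$ of $I$:*

- *$|\hat\psi-\psi|\le\varepsilon$, and all knots of $\hat\psi$ lie in $\mathcal N$;*
- *$|Z|\le\log n$, and $|W(x)-W(y)|\le\sqrt t\log n$ whenever $|x-y|\le t$ and $\varepsilon^2\le t\le1$.*

*Put $V=(\hat\psi'-\psi')1_\Omega$. On $I$ there is a decomposition $V=V^\flat+V^\sharp$ into step functions with the following properties.*

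(a) *$|V^\sharp|\le|V|\lessapprox1$, and $E|V(x)|\lessapprox\varepsilon$ for each $x$.*

(b) *$|V^\flat|\lesssim\varepsilon^{3/4}$, and its variation on each unit interval is $\lesssim\varepsilon^{1/2}$.*

(c) *$E\{|dV|(Q)+|dV^\flat|(Q)\}\lessapprox|Q|+\varepsilon^2$ for each deterministic interval $Q\subset I$.*

(d) *$|V^\sharp|\le\sum_Qc_Q1_Q$, a random finite sum over closed intervals of length at least $\varepsilon^{3/2}$, with $c_Q\ge0$ and $E\sum_Qc_Q|Q|\lessapprox|I|\varepsilon^{9/8}$.*

*Proof.* All events below are intersected with $\Omega$. Convexity gives
$$
\psi'(x-1)-2\varepsilon\le\hat\psi'(x)\le\psi'(x+1)+2\varepsilon.
$$
Thus $V$ and its variation on unit intervals are $\lessapprox1$. Call a component of the complement of $\mathcal N$ a *gap*. Gaps near $I$ have length at most $\log n$. On a gap of length $t$, the function $V$ is constant, and hence
$$
|V|\le2\varepsilon/t. \tag{S11}
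$$
Let $V^\flat=V$ on gaps of length at least $\varepsilon^{1/4}$, including their left endpoints, and let $V^\flat=0$ elsewhere. This gives (b).

*A one-point bound.* Suppose $\Gamma(x)\le\delta$. Then (S8) and $\Gamma\ge0$ imply
$$
W(x\pm s)-W(x)\ge-\delta-s\log n\qquad(0\le s\le1). \tag{S12}
$$
For one choice of sign, (S12) holds on $[0,t]$ with probability at most $\delta/\sqrt t+2\delta\log n$, by the first-passage formula for Brownian motion with drift. The two signs are independent, so $\Pr\{\Gamma(x)\le\delta\}\lessapprox\delta^2$.

If an interval $Q$ of length at most $1$ meets $\mathcal N$, then $\Gamma\lessapprox(|Q|+\varepsilon^2)^{1/2}$ at its left endpoint. Therefore
$$
\Pr(Q\cap\mathcal N\ne\emptyset)\lessapprox|Q|+\varepsilon^2. \tag{S13}
$$
Since $V$ and $V^\flat$ jump only in $\mathcal N$, this proves (c). By (S11), $|V(x)|\le\varepsilon/\operatorname{dist}(x,\mathcal N)$. Summing (S13) over dyadic distances above $\varepsilon$, and using $|V|\lessapprox1$ at smaller distances, proves (a).

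*A two-point bound.* Consider a gap with length in $[\varepsilon^{3/2},\varepsilon^{1/4})$. Round its endpoints to multiples $x<y$ of $\varepsilon^2$, and put $t=y-x$. Then $\Gamma(x),\Gamma(y)\le\delta:=4\varepsilon\log n$.

Apply (S12) at $x$ on $[x-1,x]$ and $[x,x+t/3]$, and at $y$ on $[y-t/3,y]$ and $[y,y+1]$. These four events are independent, and their joint probability is $\lessapprox\varepsilon^4/t$. In addition, (S8) gives $|W(y)-W(x)|\le\delta+t\log n$. The increment over the middle third is independent of the other increments, so this has conditional probability $\lessapprox(\varepsilon+t)/\sqrt t$.

Summing over pairs $(x,y)$, the expected number of such gaps meeting $I$ is
$$
\lessapprox|I|\,\varepsilon^{-4}\int_{\varepsilon^{3/2}/2}^{2\varepsilon^{1/4}}\frac{\varepsilon^4(\varepsilon+t)}{t^{3/2}}\,dt\lesssim|I|\varepsilon^{1/8}.
$$
For the closure $Q$ of each such gap, take $c_Q=2\varepsilon/|Q|$. These intervals contribute $\tilde O(|I|\varepsilon^{9/8})$ to (d).

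Every remaining point with $V^\sharp\ne0$ lies within $\varepsilon^{3/2}$ of $\mathcal N$. Cover these points by grid intervals of length $\varepsilon^{3/2}$, with $c_Q\lessapprox1$. By (S13), they contribute $\tilde O(|I|\varepsilon^{3/2})$. This proves (d). ∎

## S3 Strong Approximation: Theorem 1(iii)

A *grid* is a partition of $(0,1)$ into intervals $J$ of length $\asymp b$, called *cells*. Let $x_J$ be the left endpoint of $J$. The *label* of $(L,R)$ is the pair of cells containing $L$ and $R$, where $0$, $1$ and $\infty$ are recorded exactly.

**Lemma S3.** *Take $n'\le n$ independent observations. On an extended probability space there are independent two-sided Brownian motions $W_J$, independent of all labels, with the following property. With probability $1-O(1/n)$, for all $J$ and $x\in J$,*
$$
\sum_{i\le n'}m_{F,(x_J,x]}(L_i,R_i)=\{n'(qv)(x_J)\}^{1/2}W_J(x-x_J)+\gamma'_J(x-x_J)+\tilde O(b\sqrt n),
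$$
*where the random slopes satisfy $\gamma'_J\lessapprox(n/b)^{1/2}$.*

*Proof.* Let $P'$ give the labels the same probabilities as $P$. Given the label, let the coordinates in $(0,1)$ be independent and uniform on their cells under $P'$.

On the labels involving a given $J$, the variation distance between $P$ and $P'$ is $O(b^2)$. For the one-dimensional densities, this follows from their Lipschitz property. For $|F(x)-F(y)|g(x,y)$, averaging over $x\in J$ and averaging over cells in $y$ each cost $O(b)$ in $L^1(dy)$, by (A2). Couple each observation maximally, given its label, with a draw from $P'$.

At most one coordinate $X_i$ of observation $i$ lies in $J$. Its summand is $1\{X_i\le x\}$ times a bounded coefficient that varies by $O(b)$ within the label. Replace this coefficient by one of its values $a_i$, depending only on the label and $J$. Put $a_i=0$ if the label does not involve $J$. Replace $X_i$ by the coupled coordinate $X_i'$.

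These replacements change each summand by a bounded variable with second moment $O(b^2)$. The original summands have mean zero. Bernstein's inequality on a grid of mesh $1/n$ therefore shows that the sum equals
$$
\sum_ia_i\big(1\{X_i'\le x\}-y\big)+y\sum_i(a_i-Ea_i)+\tilde O(b\sqrt n),\qquad y=\frac{x-x_J}{|J|}.
$$
The second term is linear in $x$, with slope $\tilde O\{(n/b)^{1/2}\}$.

Now condition on the labels. The coordinates $X_i'$ are then independent and uniform, across all cells. The sequential Komlós–Major–Tusnády theorem [21] states that up to $n$ independent uniform variables $\xi_i$ can be coupled with independent Brownian bridges $B_i$ so that
$$
\max_k\sup_y\Big|\sum_{i\le k}\big(1\{\xi_i\le y\}-y-B_i(y)\big)\Big|\lesssim\log^2n
$$
with probability $1-O(n^{-2})$.

Apply this independently in each cell, after ordering the observations by $a_i$. Summation by parts replaces the first term by $(\sum a_i^2)^{1/2}B_J(y)+\tilde O(1)$. Given the labels, the $B_J$ are independent standard bridges, so they are independent of the labels.

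Since $Pm_{F,J}^2=\int_Jqv$, we have $\sum a_i^2=n'|J|(qv)(x_J)+\tilde O(nb^2)$. The square roots differ by $\tilde O(b\sqrt n)$. Finally, add independent randomness to write $|J|^{1/2}B_J(y)=W_J(x-x_J)-yW_J(|J|)$, and absorb the linear term into $\gamma_J'$. ∎

From now on, retain only cells at distance at least $n^{-1/5}$ from $0$ and $1$. The *core* of a cell is what remains after removing a margin of length $u\lambda^{1/2}$ at each end. Put
$$
f_J=f(x_J),\qquad h_J=\Big\{\frac4{nw(x_J)f_J^2}\Big\}^{1/3},\qquad\varepsilon_J=\frac{(\log n)^Cb}{\sqrt n\,h_J^2},
$$
with $C$ sufficiently large. We have $h_J\asymp u\,q(x_J)^{1/3}$ and $q(x)\asymp x(1-x)^\iota$. Thus $\varepsilon_J$ lies in the range of Lemma S2 for large $n$. Since $q^{-5/12}$ is integrable,
$$
\sum_Jbh_J\varepsilon_J\lessapprox\lambda n^{-1/2},\qquad\sum_Jbh_J\varepsilon_J^{9/8}\lessapprox\lambda^{9/8}n^{-25/48}\le\lambda^{-1/2}n^{-1/2}. \tag{S14}
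$$

Use (S4) with $s=1_{(x_J,x]}$, together with (S6) and Lemma S3. Freezing $v$, $f$ and $c_n$ at $x_J$ costs $\tilde O(b^3)$, which is less than $b/\sqrt n$. Hence, whp and uniformly over $J$ and $x\in J$,
$$
\frac{\Gamma_n(x)}{v(x_J)}=\frac{W_J(x-x_J)}{\{nw(x_J)\}^{1/2}}+\frac{f_J(x-x_J)^2}2-\Phi_J(x)+\tilde O\Big(\frac b{\sqrt n}\Big).
$$
Here $\Phi_J$ is convex, with
$$
\Phi_J'=\hat F-F(x_J)-c_n(x_J)-\gamma_J,\qquad\gamma_J\lessapprox u\lambda^{-1/2}.
$$

Substitute $x=x_J+h_Jz$ and divide by $f_Jh_J^2/2$. The first two terms become a copy of $Y(z)$, and $\Phi_J$ becomes a convex function $\hat\psi(z)$. By (S3), $\hat\psi\le Y+\varepsilon_J$ throughout the cell, and $\hat\psi\ge Y-\varepsilon_J$ at its knots.

Whp, the Brownian bounds of Lemma S2 hold in all cells. Both $\psi$ and $\hat\psi$ then have knots in the outer half of each margin, the latter by Step 3. Comparison with the chords between consecutive knots of $\psi$ gives $\hat\psi\le\psi+\varepsilon_J$. Between consecutive knots of $\hat\psi$, convexity of $\psi$ gives $\hat\psi\ge\psi-\varepsilon_J$. It follows that $Y-\psi\le2\varepsilon_J$ at the knots of $\hat\psi$ near the core.

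Lemma S2 therefore applies on every core, with a common high-probability event $\Omega$. In the original units, on $\Omega$,
$$
e-c_n=\tilde e_J+\gamma_J+V_J+r_J,\qquad\tilde e_J(x)=\tfrac12f_Jh_JZ_J\Big(\frac{x-x_J}{h_J}\Big). \tag{S15}
$$
The $Z_J$ are independent copies of $Z$ and are independent of the labels. The function $V_J$ is the same rescaling of the function $V$ in Lemma S2. The freezing error $r_J$ has supremum and variation $\tilde O(b^2)$. We set $\gamma_J=0$ off $\Omega$.

To prove Theorem 1(iii), choose a grid with $t$ in a core. Theorem 1(ii) gives $c_n(t)=O_P(n^{-1/2})$, and the last three terms of (S15) are $o_P(u)$. Finally, $\tilde e_J(t)$ has the law of $f_Jh_J\mathbb Z$. ∎

## S4 The Area Term

Carry out Section S3 independently in the two groups, on a common grid. Because $\iota$ is the same in both groups, their scales $h_J$ and $\varepsilon_J$ are comparable. We write $h$ and $\varepsilon$ for these orders within a cell.

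**Proposition S4.** *Fix $t\in(0,1]$ and take the grid of $\lceil1/b\rceil$ equal cells. Let $I_J$ be the intersection of the core of $J$ with $(0,t]$, and put $A_J=\int_{I_J}\tilde e_{0J}\,d\tilde e_{1J}$. Then whp*
$$
\Lambda_t(e_0,e_1)=2\sum_JA_J+\tilde O(\lambda^{-1/4}n^{-1/2}).
$$

*Proof.* Put $\bar e_\ell=e_\ell-c_{n,\ell}$. Almost surely, the two NPMLEs have no common atom in $(0,1)$. Whp their jumps in $(0,1]$ are $\tilde O(u)$, and $c_{n,\ell}$ has supremum and variation $\tilde O(u)$. Integration by parts gives
$$
\Lambda_t(e_0,e_1)=2\int_{(0,t]}\bar e_0\,d\bar e_1+\tilde O(u^2).
$$

We first show that, for any grid and any deterministic half-open subintervals $I_J$ of its cores, whp
$$
\sum_J\int_{I_J}\bar e_0\,d\bar e_1=\sum_J\int_{I_J}\tilde e_{0J}\,d\tilde e_{1J}+\tilde O(\lambda^{-1/2}n^{-1/2}). \tag{S16}
$$
Insert (S15) and suppress the index $J$. The terms involving $r_0$ or $r_1$ sum to $\tilde O(b^2)$. Four error terms remain in each cell:
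$$
\int(\gamma_0+V_0)\,d\tilde e_1,\qquad\int\tilde e_0\,dV_1,\qquad\gamma_0\int dV_1,\qquad\int V_0\,dV_1 .
$$

*First term.* Given all variables of group $0$, these terms are independent across cells and centered. By (S10) and Lemma S2(a), each has second moment $\lessapprox u^4/\lambda+ub^2h\varepsilon$. By (S14), their sum has second moment
$$
\lessapprox\lambda^{-2}n^{-1}+\lambda^2n^{-7/6}\lesssim\lambda^{-2}n^{-1}.
$$

*Second term.* Given group $1$, these terms are independent and centered. Integration by parts and (S10) bound each second moment by $\tilde O(u^3h\varepsilon+ub^2h\varepsilon)$. Their sum obeys the same bound as before.

*Third term.* By Lemma S2(a), its expected absolute value is $\lessapprox u\lambda^{-1/2}h\varepsilon$. By (S14), these bounds sum to $\tilde O(\lambda^{-1/2}n^{-1/2})$.

*Fourth term.* Write
$$
\int V_0\,dV_1=\int V_0^\sharp\,dV_1+\int V_0^\flat\,dV_1^\flat+\int V_0^\flat\,dV_1^\sharp .
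$$
For the first integral, condition on group $0$ and use its envelope from Lemma S2(d). The intervals in this envelope have length $\gtrsim h\varepsilon^{3/2}\ge h\varepsilon^2$. Part (c) for group $1$ therefore bounds the expected absolute value by $\tilde O(bh\varepsilon^{9/8})$.

The second integral is $O(bh\varepsilon^{5/4})$ by part (b).

Integrate the third by parts. Its boundary terms have expected absolute value $\tilde O(h^2\varepsilon^{7/4})$. The remaining integral, $\int V_1^\sharp(x-)\,dV_0^\flat(x)$, is bounded like the first with the groups exchanged. The envelope also bounds left limits, because its intervals are closed. The second bound in (S14) now proves (S16).

Return to the grid in the statement. The part of $(0,t]$ outside the retained cores consists of end zones and the intervals between consecutive cores. The end zones have length $O(n^{-1/5})$. Bounding their contribution by supremum times variation gives $\tilde O(un^{-1/5})=\tilde O(n^{-8/15})$.

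The intervals between cores have total length $O(\lambda^{-1/2})$. They lie in distinct cores of the grid shifted by half a cell. Apply (S16) to the shifted grid, with its own coupling. The resulting sum is centered and, by (S9), has variance $O(\lambda^{-1/2}/n)$. These intervals therefore contribute $\tilde O(\lambda^{-1/4}n^{-1/2})$ whp. This last bound concerns the data alone, so no relation between the two couplings is needed. ∎

## S5 Proofs of the Two-sample Results

### S5.1 Theorem 2: Limit Laws

By bilinearity,
$$
\Lambda_t(\hat F_0,\hat F_1)-\Lambda_t(F_0,F_1)=\sum_{\ell=0}^1(-1)^\ell\Big\{2\int_0^te_\ell f_{1-\ell}\,dx-F_{1-\ell}(t)e_\ell(t)\Big\}+\Lambda_t(e_0,e_1). \tag{S17}
$$
The $A_J$ are independent, and each is centered given either group. By (S9), their sum has variance $O(1/n)$.

Take $t=1$, and let $\chi_\ell$ be the influence function of $D_\ell$ from Theorem 1(ii). Proposition S4 and Taylor's formula give, whp,
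$$
\hat\theta-\theta=\mathbb P_{n_0}\chi_0+\mathbb P_{n_1}\chi_1+2\Psi_\Lambda\sum_JA_J+\tilde O(\lambda^{-1/4}n^{-1/2}). \tag{S18}
$$

By Lemma S1, the outer integrand in (2) is bounded, continuous and positive on $(0,1)$. Thus $0<\omega^2<\infty$, and (S9) gives $4\Psi_\Lambda^2\,n\sum_J\operatorname{Var}A_J\to\omega^2$. Bounding $A_J$ by supremum times variation gives $EA_J^4\lessapprox u^4b^4$. Hence $n^2\sum_JEA_J^4\to0$, and Lyapunov's theorem yields
$$
2\Psi_\Lambda\sqrt n\sum_JA_J\to_dN(0,\omega^2).
$$

As the mesh tends to zero, the conditional expectation of any square-integrable function of $(L,R)$ given the label converges to that function in $L^2$. Every centered linear statistic is therefore within $o_P(n^{-1/2})$ of a function of the labels. The $A_J$ are independent of the labels. So the linear and area terms in (S18) are asymptotically independent, which proves the stated limit.

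If $\hat\theta$ were asymptotically linear, then $\sqrt n\sum A_J$ would be within $o_P(1)$ of a variable independent of it. Its limit would be degenerate, contradicting $\omega^2>0$. This proves (i).

For $t<1$, the integrals and the area term in (S17) are $O_P(n^{-1/2})$, as are $e_0(1)$ and $e_1(1)$. Therefore
$$
\hat\tau_a(t)-\tau_a(t)=\frac{S_{a,1}(t)e_0(t)}{p_0}-\frac{S_{a,0}(t)e_1(t)}{p_1}+O_P(n^{-1/2}).
$$
Theorem 1(iii) now gives (ii). ∎

### S5.2 Theorem 3: Inconsistency of the Bootstrap

Take two conditionally independent replicates $\hat\theta^1,\hat\theta^2$. If the conditional law had a nonrandom limit in probability, the variables $\sqrt n(\hat\theta^j-\hat\theta)$, $j=1,2$, would be asymptotically independent; see [22] for this criterion. We exhibit a subsequence along which their limit is bivariate normal with positive covariance.

*Joint approximation.* Within one group of size $n$, let $M^1,M^2$ be the multinomial weight vectors. With probability tending to one, all weights are at most $\log n$. By Chebyshev's inequality, with probability tending to one the Gram matrix of the vectors $1,M^1-1,M^2-1$, divided by $n$, is also within $n^{-1/4}$ of the identity. Condition on such weights in both groups. Section S1 then applies to the original fit and to both bootstrap fits.

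Apply Lemma S3 separately to the $O(\log^2n)$ subsamples on which $(M_i^1,M_i^2)$ is constant. Combine the results with weights $1$, $M^1-1$ and $M^2-1$. In each cell this gives three Brownian motions whose covariance matrix is the normalized Gram matrix. They can be replaced by independent standard Brownian motions $W_J,W_J^1,W_J^2$. The cost in Lemma S3 is $\tilde O\{n^{-1/4}(nb)^{1/2}\}$, which is below its error bound.

Thus bootstrap fit $j$ is driven by $W_J+W_J^j$. Sections S3 and S4 apply to it with Brownian motion $(W_J+W_J^j)/\sqrt2$ and scale $2^{1/3}h_J$. Let $A_J^j$ be the corresponding areas. Subtracting the two versions of (S18) gives
$$
\hat\theta^j-\hat\theta=\sum_\ell\frac1{n_\ell}\sum_i(M_{\ell i}^j-1)\chi_\ell(L_{\ell i},R_{\ell i})+2\Psi_\Lambda\sum_J(A_J^j-A_J)+o_P(n^{-1/2}).
$$

After multiplication by $\sqrt n$, the linear terms for $j=1,2$ converge to independent $N(0,\sigma^2)$ variables. As before, they are asymptotically independent of the area terms. The joint law of the area terms does not depend on the weights. By Lyapunov's theorem, it has a normal limit along a subsequence on which its covariance matrix converges.

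Given $(W_{0J},W_{1J})$, the variables $A_J^1-A_J$ and $A_J^2-A_J$ are independent and identically distributed. It therefore remains to prove
$$
\liminf_{n\to\infty}\,n\sum_J\operatorname{Var}E(A_J^1-A_J\mid W_{0J},W_{1J})>0. \tag{S19}
$$

*Proof of (S19).* Write $W(\phi)=\int\phi\,dW$, and define $k\in L^2(\mathbb R)$ by $E\{Z(0)W(\phi)\}=\int k\phi$. By Lemma S1(a), $k$ has exponentially small $L^2$ tails and is integrable. Since $\int_0^tZ-W(t)$ is bounded in $L^2$, we have $\int k=1$.

For smooth compactly supported $\phi_0,\phi_1$ of unit $L^2$ norm, put
$$
T_h\phi(x)=\int k(y)\phi(x+hy)\,dy,\qquad B(h_0,h_1)=\int T_{h_0}\phi_0\,(T_{h_1}\phi_1)'\,dx .
$$
We claim that $\phi_0,\phi_1$ can be chosen so that
$$
B(2^{1/3}h_0,2^{1/3}h_1)\ne B(h_0,h_1)\quad\text{at }h_\ell=h_\ell(1/2). \tag{S20}
$$
Otherwise, by Plancherel's identity, the function $y\mapsto\hat k(h_0y)\overline{\hat k(h_1y)}$ would be invariant under $y\mapsto2^{1/3}y$. This is impossible, because it is continuous, equals $1$ at zero and vanishes at infinity. By continuity, the difference in (S20) stays bounded away from zero at $h_\ell=h_\ell(x)$ for $x$ in a neighborhood of $1/2$.

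In a cell within this neighborhood, put $\bar W_\ell(z)=u^{-1/2}W_{\ell J}(uz)$. For $x_J+uz$ in the middle third of the cell, define
$$
G_z=\bar W_0\{\phi_0(\cdot-z)\}\;\bar W_1\{\phi_1(\cdot-z)\}.
$$
Brownian scaling and independence of the groups give
$$
E(A_JG_z)=\frac{u^2\{B(h_0,h_1)+o(1)\}}{(\pi_0w_0\,\pi_1w_1)^{1/2}},
$$
where $h_\ell$ and $w_\ell$ are evaluated at $x_J$. The same formula holds for $A_J^1$ with $2^{1/3}h_\ell$ in place of $h_\ell$. Indeed, in each group the bootstrap noise is $\sqrt2$ times larger and has correlation $1/\sqrt2$ with the original noise, so the prefactor is unchanged. Hence $|E\{(A_J^1-A_J)G_z\}|\gtrsim u^2$.

Translates with disjoint supports give $\gtrsim\lambda$ orthonormal variables $G_z$, all functions of $(W_{0J},W_{1J})$. By Bessel's inequality, the variance in (S19) is $\gtrsim\lambda u^4=b/n$ for this cell. There are $\gtrsim1/b$ such cells, which proves (S19). ∎

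### S5.3 Theorem 4: Efficiency of the Fold Average

Construct the couplings independently in the $2N$ folds, on a common grid for sample size $n/N$. Expansion (S18) holds simultaneously for all pairs of folds with probability $1-O(N^2/\log^3n)\to1$. Thus, uniformly in $i$ and $k$,
$$
(n/N)^{1/2}(\hat\theta_{ik}-\theta)=B_{0i}+B_{1k}+C_{ik}+o_P(N^{-1/2}).
$$

The normalized linear terms $B_{\ell i}$ are independent and centered. Their variances tend to $\sigma_\ell^2(D_\ell)/\pi_\ell$. The normalized area term $C_{ik}$ depends only on the two folds concerned, is centered given either one, and has variance tending to $\omega^2$. All these variables have bounded fourth moments, by the boundedness of $\chi_\ell$ and the estimates in S5.1.

The $C_{ik}$ are therefore uncorrelated. Their grand mean has variance $O(N^{-2})$, and their row and column means have variance $O(N^{-1})$. Consequently,
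$$
\bar\theta-\theta=\mathbb P_{n_0}\chi_0+\mathbb P_{n_1}\chi_1+o_P(n^{-1/2}),
$$
since the fewer than $2N$ omitted observations are negligible. This is the efficient linear expansion.

The same bounds show that $\hat\sigma^2$ is within $o_P(1)$ of the sum of the sample variances of the $B_{0i}$ and the $B_{1k}$. Hence $\hat\sigma^2\to_P\sigma^2$. They also give $\hat\omega^2=N^{-2}\sum_{i,k}C_{ik}^2+o_P(1)$. Terms that share no fold are independent, so this average has variance $O(1/N)$ and tends to $\omega^2$. ∎

### S5.4 Corollary 5: The Universal Ratio

In this design $g=0$ and $g^\infty=0$. Also $\Psi_\Lambda=p^{-2}$ and
$$
D_0(\phi)=-D_1(\phi)=p^{-2}\Big\{2\int\phi f\,dx-p\,\phi(1)\Big\}.
$$
We have $D_\ell(F^\circ)=0$, and $F^\circ$ is $\mathcal I$-orthogonal to the directions that vanish at $1$. For those directions, $\mathcal I(\phi,\phi)=\int w\phi^2$. Hence
$$
\sigma_\ell^2(D_\ell)=4p^{-4}\int f^2/w,\qquad\sigma^2=16p^{-4}\int f^2/w.
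$$
Put $\kappa=\int\rho'^2$. Since $h_0^3=h_1^3=8/(wf^2)$, formula (2) gives $\omega^2=2\kappa p^{-4}\int f^2/w$. Thus $\omega^2/\sigma^2=\kappa/8$.

The lower bound is a case of Sz.-Nagy's inequality [23]. By Lemma S1(b),
$$
2\rho(0)^{3/2}\le\frac32\int\rho^{1/2}|\rho'|\le\frac32\Big(\kappa\int\rho\Big)^{1/2}=\frac32\sqrt\kappa .
$$
Since $\rho(0)=4\operatorname{Var}\mathbb Z$, it follows that $\kappa/8\ge\frac29\rho(0)^3=\frac{128}9(\operatorname{Var}\mathbb Z)^3$. ∎
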